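# A Sharp Trade-off between Speed and Lipschitz Stability for Ill-Posed Problems, and the Optimality of the ν-Method

Claude

*Autonomous unpublished manuscript*

We determine how stably a deterministic method can solve a linear ill-posed problem with order-optimal accuracy, given the number of times it may apply the operator or its adjoint. The method is arbitrary apart from being Borel measurable. The bounds are worst-case bounds over a Hölder source set and over all operators on $\ell^2$ whose singular values have a given majorant. Let $T$ be the order of the number of products used by the ν-method, and let $n$ be the order required when stability is ignored. For small noise and $Cn\le k\le cT$, the least Lipschitz constant $L$ attainable with $k$ products satisfies $\log(L/T)\sim n\log(T/k)$. Hence $o(T)$ products are compatible with a Lipschitz constant polynomial in $T$ if and only if the majorant decays faster than every geometric sequence. A continuous version of the Hanke–Engl stopping rule gives the ν-method the least possible Lipschitz constant, up to a constant factor. For matrices with polynomially or geometrically decaying singular values, a single random vector removes the trade-off.

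## 1. INTRODUCTION

Brakhage's ν-method [3] is a linear two-step iteration for ill-posed equations. Hanke and Engl [13] showed that its $l$th iterate is, up to a constant, as accurate and as insensitive to data errors as iterated Tikhonov regularization with parameter $l^{-2}$. From this comparison they derived an order-optimal stopping rule. For noise level $\varepsilon$ and a source condition of order $\mu\le\nu$, the number of steps is at most of the order
$$T=\varepsilon^{-1/(2\mu+1)}.$$

This count is optimal for semi-iterative methods, and for arbitrary methods if only a norm bound on the operator is available, cf. [12, 17, 18]. For compact operators, however, conjugate gradients can be much faster. They need $O(T^{1/(1+\beta)})$ steps if the singular values are $O(j^{-\beta})$, and $O(\log T)$ steps if the decay is geometric [8, Chap. 7]. In exchange, the estimate for the propagated data error is lost. Eicke, Louis, and Plato [7] proved that the conjugate gradient iterates are discontinuous at certain data; their derivatives elsewhere are studied in [10].

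One might hope to repair this defect by adding a Tikhonov term, by interpolating between iterates as in [14], or by leaving the Krylov space altogether. We show that no deterministic repair yields a moderate Lipschitz constant. Consider any method that accesses the operator through products with vectors and is order-optimal for all operators with singular values at most $j^{-\beta}$. If it uses fewer than $cT$ products, then for small $\varepsilon$ its worst-case Lipschitz constant with respect to the data is at least
$$\exp\big(c\,T^{1/(1+\beta)}\big).$$
The corresponding constant of the ν-method is $O(T)$. Thus, among deterministic methods with polynomial stability bounds, the ν-method is the fastest up to a constant factor. The same holds for geometric decay.

Theorems 5.2 and 6.1 give matching bounds for the logarithm of the Lipschitz constant, for an arbitrary majorant of the singular values. An integer stopping index makes the ν-method itself discontinuous, so we first construct a continuous version of the rule of [13] (Theorem 3.2). It attains the optimal orders of accuracy and stability in $O(T)$ steps without knowledge of $\mu$. Finally, Theorem 7.1 shows that determinism is essential. For matrices of any size, under a mild decay condition, a randomized method combines the speed of conjugate gradients with the stability of the ν-method.

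Lower bounds for arbitrary methods based on matrix–vector products go back to Nemirovskii [17]; see [4–6, 19] for recent results that include randomized methods. Those bounds concern accuracy alone, and therefore cannot exceed the conjugate gradient count. Rounding errors within the iteration, as in [11, 16], are a different matter, since our arithmetic is exact. To our knowledge, the cost of Lipschitz dependence on the data has not been determined before. The main difficulty is that a Lipschitz condition couples two runs of a method on the same operator. We handle this with Gaussian conditioning, as in Bolthausen [2], and with a low-rank matrix hidden in Gaussian noise, as in Simchowitz, El Alaoui, and Recht [20].

## 2. PRELIMINARIES

We work in the real space $\ell^2$, and identify a $D\times D$ matrix with the operator that acts on the first $D$ coordinates. Fix a sequence
$$1=s_1\ge s_2\ge\dots>0,\qquad s_j\to0,$$
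and let $\mathscr K$ be the class of compact operators with singular values $\sigma_j(K)\le s_j$. Fix $\mu>0$ and $0<\varepsilon\le1$. A pair $(x,g)$ of solution and noisy data is *admissible* for $K$ if
$$x=(K^*K)^\mu f,\qquad \|f\|\le1,\qquad \|g-Kx\|\le\varepsilon. \tag{2.1}$$
The data $g$ that occur in admissible pairs form a convex set $\mathscr G(K)$. Our results are expressed in terms of
$$T=\varepsilon^{-1/(2\mu+1)},\qquad n=\min\{j:\ s_j\le j/T\}. \tag{2.2}$$
Note that $T>n-1$, and that $n\to\infty$ and $n=o(T)$ as $\varepsilon\to0$. We write $a\sim b$ if $a/b$ lies between two positive constants. Then $n\sim T^{1/(1+\beta)}$ for $s_j=j^{-\beta}$, and $n\sim\log T$ for $s_j=q^{j-1}$, $0<q<1$.

A *deterministic method* receives $g$ and makes successive queries. A query consists of a vector and the choice of $K$ or $K^*$, and its answer is the exact product. Eventually the method returns a vector $R(K,g)$. The queries, the decision to stop, and the output are arbitrary Borel functions of $g$ and the previous answers. They may depend on $\mu$, $\varepsilon$, and $(s_j)$.

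We say that the method *uses $k$ products*, $k\ge1$, if it makes at most $k$ queries whenever $K\in\mathscr K$ and $g\in\mathscr G(K)$. It has *accuracy constant* $A$ if
$$\|R(K,g)-x\|\le A\,\varepsilon^{2\mu/(2\mu+1)}=A\,T^{-2\mu}=A\,\varepsilon T \tag{2.3}$$
for all $K\in\mathscr K$ and all admissible pairs. This is the usual order-optimal estimate. It has *Lipschitz constant* $L>0$ if
$$\|R(K,g)-R(K,g')\|\le L\|g-g'\|,\qquad K\in\mathscr K,\quad g,g'\in\mathscr G(K). \tag{2.4}$$

To a polynomial $p$ with $p(0)=1$ we associate the linear map
$$R_p=u(K^*K)K^*,\qquad u(\lambda)=(1-p(\lambda))/\lambda .$$
It can be applied with at most $2\deg p$ products. Put $\xi=g-Kx$. In a singular system of $K$, the components of $x-R_pg$ are
$$p(\sigma_j^2)x_j-\frac{1-p(\sigma_j^2)}{\sigma_j}\,\xi_j=\frac{p(\sigma_j^2)g_j-\xi_j}{\sigma_j}. \tag{2.5}$$

We denote the maximum norm on an interval $I$ by $\|\cdot\|_I$. For a polynomial $q$ of degree at most $d$ and $b>0$, the inequalities of Markov and Chebyshev give
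$$|q(\sigma^2)-q(0)|\le 2d\,\frac{\sigma}{b}\,\|q\|_{[0,b^2]},\qquad 0\le\sigma\le b, \tag{2.6}$$
$$|q(\sigma^2)|\le\max\{1,2\sigma/b\}^{2d}\,\|q\|_{[0,b^2]},\qquad \sigma\ge0. \tag{2.7}$$
For (2.6) we have used $\min\{2,2d^2\sigma^2/b^2\}\le2d\sigma/b$.

## 3. THE ν-METHOD WITH A CONTINUOUS STOPPING RULE

The iterates of the ν-method are $x_l(g)=R_{p_l}g$, where $p_l$ is the Jacobi polynomial $P_l^{(2\nu-1/2,-1/2)}(1-2\lambda)$, normalized by $p_l(0)=1$. By [13, Sect. 3],
$$|p_l(\lambda)|\le1,\qquad |p_l(\lambda)|\le C(1+l^2\lambda)^{-\nu},\qquad 0\le\lambda\le1. \tag{3.1}$$
In particular, (2.6) gives $\|R_{p_l}\|\le2l$.

The stopping rule of [13] is based on polynomials $\rho_l$, which are normalized reciprocals of Christoffel functions. By [13, Sect. 4],
$$0<\rho_l(\lambda)\le1,\qquad \rho_l(\lambda)\sim(1+l^2\lambda)^{-2\nu-1}, \tag{3.2}$$
uniformly for $l\ge1$ and $0\le\lambda\le1$. The number
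$$\|g\|_l^2:=(g,\rho_l(KK^*)g)$$
is obtained in step $l+1$ from a scalar recursion, with no additional products [13, Lemma 4.3]. We replace the threshold test for this number by a gradual transition.

ALGORITHM 3.1. Let $\chi(t)=\min\{1,\max\{0,t-2\}\}$ and $w_{-1}=1$. Run the ν-method, and compute
$$w_i=\min\big\{w_{i-1},\ \chi(\|g\|_{2^i}/\varepsilon)\big\},\qquad i=0,1,\dots,$$
until $w_i=0$. Return
$$R(K,g)=\sum_{i\ge0}(w_{i-1}-w_i)\,x_{2^i}=x_1+\sum_{i\ge0}w_i\,(x_{2^{i+1}}-x_{2^i}). \tag{3.3}$$

THEOREM 3.2. *Let $0<\mu\le\nu$. Algorithm 3.1 uses at most $CT$ products, has accuracy constant $C$, and has Lipschitz constant $CT$. Here $C$ depends only on $\mu$ and $\nu$.*

*Proof.* For an admissible pair, (3.2) gives $\|g\|_l\le\varepsilon+Cl^{-2\mu-1}$. Hence there is $C_1\ge1$ such that $w_i=0$ whenever $2^i\ge C_1T$. This bounds the number of products. It also shows that (3.3) is a convex combination of iterates $x_l$ with $l\le2C_1T$.

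If $x_l$ has positive weight in this combination, then $\|g\|_l<3\varepsilon$, and so $\|Kx\|_l<4\varepsilon$. For $\sigma\ge1/T$, (3.1) and (3.2) imply
$$|p_l(\sigma^2)|\le C(\sigma^{-2}+l^2)^{1/2}\sigma\rho_l(\sigma^2)^{1/2}\le CT\sigma\rho_l(\sigma^2)^{1/2}.$$
Splitting the singular values at $1/T$, we obtain
$$\|x-x_l\|\le T^{-2\mu}+CT\|Kx\|_l+2l\varepsilon\le C\varepsilon T.$$
This proves the accuracy estimate.

For the Lipschitz estimate we use
$$|p_l(\sigma^2)-p_{2l}(\sigma^2)|/\sigma\le Cl\,(1+l^2\sigma^2)^{-\nu-1/2},$$
which follows from (2.6) if $l\sigma\le1$ and from (3.1) otherwise. By (3.2),
$$\|x_{2l}(g)-x_l(g)\|\le Cl\,\|g\|_{l'},\qquad 1\le l'\le l. \tag{3.4}$$
Since $\mathscr G(K)$ is convex, it suffices to consider $g,g'\in\mathscr G(K)$ with $\|g-g'\|\le\varepsilon$. Their weights satisfy $|w_i-w_i'|\le\|g-g'\|/\varepsilon$. Suppose that $w_i\ne w_i'$. One of the two is positive, so $2^i<C_1T$. One of the two is less than $1$, so $\|g\|_{l'}<4\varepsilon$ for some $l'\le2^i$. Therefore (3.3) and (3.4) yield
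$$\|R(K,g)-R(K,g')\|\le4C_1T\|g-g'\|+\frac{\|g-g'\|}{\varepsilon}\sum_{2^i<C_1T}C2^i\varepsilon\le CT\|g-g'\|.\qquad∎$$

## 4. FROM STABLE METHODS TO BOUNDED POLYNOMIALS

The idea of the lower bound is easiest to see for a Krylov method. Suppose that the data have no component along some singular vector. The method cannot detect the corresponding singular value $\sigma$, but the value of its polynomial at $\sigma$ governs its response to a small perturbation in that direction. Since $\sigma$ could lie anywhere, stability forces the polynomial to be bounded on a whole interval. In this section we prove this conclusion for every deterministic method.

We use the following standard fact, cf. [2, 20].

LEMMA 4.1. *Let $B$ be a matrix with independent Gaussian entries of equal variance. Let products $Bu$ and $B^{\mathsf T}y$ be formed successively, each query being a Borel function of the previous answers. After a fixed number of steps, let $P$ and $Q$ be the orthogonal projectors onto the spans of the vectors $y$ and $u$, respectively. Then the answers determine $B-(I-P)B(I-Q)$. Conditionally on the answers, $(I-P)B(I-Q)$ has the law of $(I-P)B'(I-Q)$, where $B'$ is an independent copy of $B$.*

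*Proof.* Regard $B$ as a Gaussian vector whose covariance is a multiple of the identity. Each answer reveals its orthogonal projection onto a subspace determined by the previous answers. Orthogonal components of such a vector are independent, so the assertion follows by induction. ∎

Let $\mathscr O_k$ be the space of odd real polynomials of degree at most $k$.

PROPOSITION 4.2. *Let $N\ge k$, let $t_1,\dots,t_N$ be distinct positive numbers, and assume that the matrices*
$$S_\sigma=\operatorname{diag}(t_1,\dots,t_N,\sigma)$$
*satisfy $2S_\sigma\in\mathscr K$ for $0\le\sigma\le\frac12$. Let $f\in\mathbb R^N$ have nonzero entries and $\|f\|\le1$. If a deterministic method uses $k$ products and has accuracy constant $A$, then there is $\varphi\in\mathscr O_k$ with*
$$\Big(\sum_{i=1}^Nf_i^2t_i^{4\mu}\big(1-t_i\varphi(t_i)\big)^2\Big)^{1/2}\le2AT^{-2\mu}. \tag{4.1}$$
*If the method also has Lipschitz constant $L$, then $\varphi$ can be chosen such that, in addition,*
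$$\|\varphi\|_{[0,1/2]}\le8L. \tag{4.2}$$

*Proof.* Put $E=AT^{-2\mu}$ and $d=N+1$. Define vectors in $\mathbb R^d$ by
$$x_*=(t_1^{2\mu}f_1,\dots,t_N^{2\mu}f_N,0),\qquad a=S_0x_*,\qquad a^\delta=a+\delta e_d,\quad 0\le\delta\le\varepsilon/2.$$
Let $V,W\in\mathbb R^{D\times d}$ and $G\in\mathbb R^{D\times D}$ have independent $\mathcal N(0,1/D)$ entries. We apply the method to
$$K_\sigma=WS_\sigma V^{\mathsf T}+\tau G,\qquad g^\delta=Wa^\delta, \tag{4.3}$$
where $\tau>0$ will be fixed below.

The matrix $K_\sigma$ need not belong to $\mathscr K$. We therefore let the method return zero if it attempts more than $k$ queries. We also project all queries and the output onto $\mathbb R^D$. Neither change affects (2.3) or (2.4) for $D\times D$ matrices in $\mathscr K$ and data in $\mathbb R^D$. By Gram–Schmidt orthogonalization and the insertion of redundant queries, we may assume that exactly $k$ queries are made, that the arguments $q$ of $K_\sigma$ are orthonormal, and that the arguments $y$ of $K_\sigma^{\mathsf T}$ are orthonormal. Denote the output by $\hat x^\delta$.

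In what follows, $D\to\infty$ while all other parameters are fixed. The symbol $o(1)$ denotes a quantity that tends to zero in probability, and "with high probability" means with probability tending to one. We have $V=V_0+o(1)$ and $W=W_0+o(1)$ in operator norm, where $V_0$ and $W_0$ have orthonormal columns. The norms of $G$, $[W,G]$, and $[V,G^{\mathsf T}]$ tend to $2$ in probability, and so are at most $3$ with high probability.

*Step 1: The guarantees of the method apply to (4.3).* Consider the two runs with data $g^0$ and $g^\delta$. Let $P$ and $Q$ project onto the spans of all their vectors $y$ and $q$, respectively, and set
$$\tilde K=K_\sigma-\tau(I-P)G(I-Q).$$
This matrix gives the same answer as $K_\sigma$ to every query of either run. Since the method is deterministic, both runs are unchanged when $K_\sigma$ is replaced by $\tilde K$. Moreover, $\operatorname{rank}\tilde K\le d+2k$, and with high probability
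$$\|\tilde K-W_0S_\sigma V_0^{\mathsf T}\|\le7\tau .$$

By the Weierstrass approximation theorem, the map $M\mapsto(M^{\mathsf T}M)^\mu$ has a modulus of continuity $\omega$ on the matrices of norm at most one, and $\omega$ does not depend on $D$. Fix $\tau$ so small that
$$7\tau\le\tfrac12s_{d+2k},\qquad \omega(7\tau)+7\tau\le\tfrac14\min\{\varepsilon,E\}.$$
Then, with high probability, $\tilde K\in\mathscr K$ by Weyl's inequality, and $x=(\tilde K^{\mathsf T}\tilde K)^\mu V_0(f,0)$ satisfies
$$\|x-V_0x_*\|\le E/4,\qquad \|\tilde Kx-W_0a\|\le\varepsilon/4.$$
Thus $(x,g^0)$ and $(x,g^\delta)$ are admissible for $\tilde K$ with high probability. From (2.3) we obtain, with high probability,
$$\|\hat x^0\|,\ \|\hat x^\delta\|\le1+E,\qquad \|V^{\mathsf T}\hat x^0-x_*\|\le\tfrac32E. \tag{4.4}$$
If (2.4) holds, then also
$$\|V^{\mathsf T}(\hat x^\delta-\hat x^0)\|\le L\delta+o(1). \tag{4.5}$$

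*Step 2: The output is asymptotically given by a polynomial.* Consider one run, with data $g^\delta$. Choose a unit vector orthogonal to the vectors $q$ of this run, such that $\hat x^\delta$ lies in their joint span. We count it as a further argument of $K_\sigma$, with index $k+1$.

Suppose that the $i$th query is $K_\sigma^{\mathsf T}y$. Condition on $V$ and put $B=[W,G]$. Then
$$g^\delta=B\binom{a^\delta}{0},\qquad K_\sigma q=B\binom{S_\sigma V^{\mathsf T}q}{\tau q},$$
and products with $K_\sigma^{\mathsf T}$ are determined by the corresponding products with $B^{\mathsf T}$. Hence Lemma 4.1 applies to $B$. Here $Q$ is the projector onto the span of the displayed arguments of $B$, taken over the previous vectors $q=q_l$.

The vector $y$ is orthogonal to the previous arguments of $B^{\mathsf T}$. Thus $(I-Q)B^{\mathsf T}y$ has conditional law $\mathcal N(0,(I-Q)/D)$. Its first $d$ coordinates have expected squared norm at most $d/D$. The remaining part has the form
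$$QB^{\mathsf T}y=\alpha_0\binom{a^\delta}{0}+\sum_l\alpha_l\binom{S_\sigma V^{\mathsf T}q_l}{\tau q_l}.$$
Its last $D$ coordinates show that $\tau^2\sum_{l\ge1}\alpha_l^2\le\|B\|^2$. Taking the first $d$ coordinates, we find
$$W^{\mathsf T}y=\alpha_0a^\delta+\sum_l\alpha_lS_\sigma V^{\mathsf T}q_l+o(1), \tag{4.6}$$
where $|\alpha_l|\le3/\tau$ for $l\ge1$ with high probability.

If the $i$th query is $K_\sigma q$, we condition on $W$ and use $B=[V,G^{\mathsf T}]$. The same argument gives
$$V^{\mathsf T}q=\sum_l\alpha_lS_\sigma W^{\mathsf T}y_l+o(1), \tag{4.7}$$
with the same bound on the coefficients, the sum extending over the previous vectors $y_l$.

By induction on $i$, the vector in (4.6) or (4.7) equals $\psi(S_\sigma)a^\delta+o(1)$ for a random polynomial $\psi$ of degree at most $i-1$. This polynomial is even in (4.6) and odd in (4.7). The output is a combination of the orthonormal vectors $q$, and its coefficients are bounded by (4.4). Hence
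$$\operatorname{dist}\big(V^{\mathsf T}\hat x^\delta,\ \{\varphi(S_\sigma)a^\delta:\varphi\in\mathscr O_k\}\big)=o(1). \tag{4.8}$$

Since $N\ge k$, the expression $\|\varphi\|_a=\|(\varphi(t_i)a_i)_{i\le N}\|$ defines a norm on $\mathscr O_k$. Choose $M_0$ such that $\|\varphi\|_{[0,1/2]}\le M_0\|\varphi\|_a$ on $\mathscr O_k$. Define $\varphi^\delta\in\mathscr O_k$ by requiring $(\varphi^\delta(t_i)a_i)_{i\le N}$ to be the least squares fit to the first $N$ coordinates of $V^{\mathsf T}\hat x^\delta$. A polynomial realizing the distance in (4.8) differs from $\varphi^\delta$ by $o(1)$ in the norm $\|\cdot\|_a$. Therefore
$$V^{\mathsf T}\hat x^\delta=\varphi^\delta(S_\sigma)a^\delta+o(1). \tag{4.9}$$
By (4.4), $\varphi^0$ satisfies (4.1) with high probability. This proves the first assertion.

*Step 3: Stability bounds the polynomial at $\sigma$.* Assume (2.4), and take $\delta=\min\{\varepsilon/2,1/M_0\}$. By (4.9),
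$$V^{\mathsf T}(\hat x^\delta-\hat x^0)=\Big(\big((\varphi^\delta-\varphi^0)(t_i)a_i\big)_{i\le N},\ \delta\varphi^\delta(\sigma)\Big)+o(1).$$
From (4.5) we get $\|\varphi^\delta-\varphi^0\|_a\le2L\delta$ and $|\varphi^\delta(\sigma)|\le2L$ with high probability. These imply $|\varphi^0(\sigma)|\le4L$.

Let $\mathbb P_\sigma$ be the joint law of $V$, $W$, and the $k$ answers in the run on $(K_\sigma,g^0)$. The polynomial $\varphi^0$ is a function of these variables, and this function does not depend on $\sigma$. We have shown that, for each $\sigma\in[0,\frac12]$,
$$\mathbb P_\sigma\big(|\varphi^0(\sigma)|>4L\big)\to0. \tag{4.10}$$

*Step 4: One polynomial serves for all $\sigma$.* We estimate the relative entropy $\mathcal H(\mathbb P_0\,|\,\mathbb P_\sigma)$. Let $v$ and $w$ be the last columns of $V$ and $W$. Given $V$ and $W$, the matrices $K_\sigma$ and $K_0$ have Gaussian entries of variance $\tau^2/D$, and their means differ by $\sigma wv^{\mathsf T}$.

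By Lemma 4.1, given the previous answers, the new part of the answer to a query $q$ is Gaussian with covariance $\tau^2(I-P)/D$ under both laws. Here $P$ projects onto the span of the previous vectors $y$. The two means differ by $\sigma(v,q)(I-P)w$. In the chain rule for relative entropy, this step therefore contributes at most
$$\frac{D\sigma^2}{2\tau^2}\,\mathbb E_0\big[\|w\|^2(v,q)^2\big]=\frac{\sigma^2}{2\tau^2}.$$
The equality holds because $v$ and $w$ occur neither in $K_0$ nor in $g^0$, and so are independent of $q$ under $\mathbb P_0$. Queries to the transpose are treated in the same way. Thus $\mathcal H(\mathbb P_0\,|\,\mathbb P_\sigma)\le k/\tau^2$, uniformly in $D$.

For every event $\Omega$, the data processing inequality gives
$$\mathbb P_0(\Omega)\log\frac1{\mathbb P_\sigma(\Omega)}\le\mathcal H(\mathbb P_0\,|\,\mathbb P_\sigma)+\log2 .$$
Hence (4.10) implies $\mathbb P_0(|\varphi^0(\sigma)|>4L)\to0$ for each $\sigma\in[0,\frac12]$.

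Choose a finite set $\Gamma\subset[0,\frac12]$ such that $\|\varphi\|_{[0,1/2]}\le2\max_\Gamma|\varphi|$ for all $\varphi\in\mathscr O_k$. Under $\mathbb P_0$, with high probability, $\varphi^0$ satisfies (4.1) and $\max_\Gamma|\varphi^0|\le4L$. Any such realization satisfies (4.2). ∎

## 5. THE LOWER BOUND

We now choose the nodes $t_i$ so that (4.1) forces $\varphi$ to be very large elsewhere. Put $Z=2\sum_{i\ge1}(2i-1)^{-1-2\mu}$.

LEMMA 5.1. *Let $h>0$ and $t_i=(2i-1)h$, $i=1,\dots,m$. There are $f_i>0$ with $\sum f_i^2=\frac14$ that have the following property. If $\varphi\in\mathscr O_k$ and*
$$\Big(\sum_{i=1}^mf_i^2t_i^{4\mu}\big(1-t_i\varphi(t_i)\big)^2\Big)^{1/2}\le\frac{h^{2\mu}}{4Z}, \tag{5.1}$$
*then $k\ge2m-1$. If, moreover, $4hk\le1$, then*
$$\|\varphi\|_{[0,1/2]}\ge\frac{k}{2m}\,(4ehk)^{-2m}. \tag{5.2}$$

*Proof.* Let $\gamma_i=\prod_{l\ne i}t_l^2/(t_l^2-t_i^2)$ be the values at zero of the Lagrange polynomials for the nodes $t_i^2$. Then $\sum\gamma_i=1$, and
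$$(2i-1)|\gamma_i|=\frac{((2m-1)!!)^2}{4^{m-1}(m-i)!\,(m+i-1)!}.$$
The right-hand side decreases with $i$, and $|\gamma_1|\le4/\pi<2$ by Wallis' product. Hence
$$Z':=\sum_i|\gamma_i|t_i^{-2\mu}\le Zh^{-2\mu}.$$
Set $f_i^2=|\gamma_i|t_i^{-2\mu}/(4Z')$. The Cauchy–Schwarz inequality and (5.1) give
$$\sum_i|\gamma_i|\,|1-t_i\varphi(t_i)|=4Z'\sum_if_i^2t_i^{2\mu}|1-t_i\varphi(t_i)|\le2Z'\,\frac{h^{2\mu}}{4Z}\le\frac12 .$$
Define the polynomial $q$ by $q(z^2)=z\varphi(z)$. Since $q(0)=0$, it follows that
$$\Big|q(0)-\sum_i\gamma_iq(t_i^2)\Big|\ge\frac12. \tag{5.3}$$
Interpolation is therefore not exact for $q$. This implies $\deg q\ge m$, and hence $k\ge2m-1$.

Now let $4hk\le1$, and put $r=m/k$, so that $r\ge2t_m$. We apply Hermite's formula for the interpolation error on the circle $|\lambda|=r^2$. It bounds the left-hand side of (5.3) by
$$\max_{|z|=r}|z\varphi(z)|\prod_{i=1}^m\frac{t_i^2}{r^2-t_i^2}\le r\,(4hk)^{2m}\max_{|z|=r}|\varphi(z)|.$$
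By the Bernstein–Walsh inequality for $[-\frac12,\frac12]$,
$$\max_{|z|=r}|\varphi(z)|\le\big(2r+\sqrt{4r^2+1}\big)^k\|\varphi\|_{[0,1/2]}\le e^{2m}\|\varphi\|_{[0,1/2]}.$$
Together with (5.3), these estimates prove (5.2). ∎

THEOREM 5.2. *For $\mu,A>0$ there are $c>0$ and $n_0$, depending only on $\mu$ and $A$, such that the following holds whenever $n\ge n_0$. If a deterministic method uses $k$ products and has accuracy constant $A$, then $k\ge cn$. If it also has Lipschitz constant $L$, then $L\ge cT$, and*
$$L\ge T\,(T/k)^{cn}\qquad\text{if } k\le cT. \tag{5.4}$$

*Proof.* Put
$$\kappa=\max\{1,(8ZA)^{1/(2\mu)}\},\qquad h=\kappa/T,\qquad m=\Big\lfloor\frac{n-1}{4\kappa}\Big\rfloor,$$
and take $n_0$ so large that $m\ge3$. Choose $t_i$ and $f_i$ for $i\le m$ as in Lemma 5.1. Since $m+1\le n-1$, the definition of $n$ gives
$$t_m\le\frac{n-1}{2T}<\tfrac12s_{n-1}\le\tfrac12s_{m+1}.$$
Let $N=m+k$. Add $k$ distinct positive nodes below $\frac12\min\{h,s_{N+1}\}$, with positive weights $f_i$ so small that $\|f\|\le1$.

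For $0\le\sigma\le\frac12$, all entries of $S_\sigma$ are at most $\frac12$. At most one exceeds $\frac12s_{m+1}$, and at most $m+1$ exceed $\frac12s_{N+1}$. Thus $2S_\sigma\in\mathscr K$, and Proposition 4.2 applies. By the choice of $\kappa$, (4.1) implies (5.1). Hence $k\ge2m-1$.

Suppose next that $T/k\ge(8e\kappa)^2$. Then $(4ehk)^{-1}\ge2(T/k)^{1/2}$, and (4.2) and (5.2) yield
$$L\ge\frac{k}{16m}\,4^m(T/k)^m\ge T\,(T/k)^{m-1}.$$
Since $m-1\ge cn$ for a suitable $c$, this proves (5.4).

Finally, let $\sigma=(2A)^{1/(2\mu)}/T$, which is at most $1$ if $n_0$ is large. Take $K=\sigma e_1e_1^{\mathsf T}$, $x=\pm\sigma^{2\mu}e_1$, and exact data. By (2.3), the two outputs differ by at least $\sigma^{2\mu}$, while the data differ by $2\sigma^{2\mu+1}$. Therefore $L\ge1/(2\sigma)\ge cT$. ∎

The bound $k\ge cn$ is of the classical type [17, 18]. The new assertion is (5.4). For $s_j=j^{-\beta}$ it gives the exponential lower bound stated in the Introduction. It also has the following consequence.

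COROLLARY 5.3. *Assume that $s_j\ge q^{j-1}$ for some $0<q<1$ and all $j$. Let $A,r>0$. For small $\varepsilon$, every deterministic method with accuracy constant $A$ and Lipschitz constant $\varepsilon^{-r}$ needs at least $c'T$ products, where $c'>0$ depends only on $\mu,A,q,r$.*

*Proof.* From $q^{n-1}\le s_n\le n/T$ we obtain $n\ge\log T/\log(2/q)$. If $k\le cT$, then (5.4) gives $cn\log(T/k)\le r(2\mu+1)\log T$. Hence $T/k$ is bounded. ∎

For these classes, Algorithm 3.1 therefore has the optimal order of accuracy, the optimal order of the Lipschitz constant, and the optimal order of work among polynomially stable deterministic methods. This holds simultaneously for all $0<\mu\le\nu$.

## 6. SHARPNESS OF THE LOWER BOUND

Put $\theta=n/T$ and $b=\sqrt2\,\theta$. An operator in $\mathscr K$ has fewer than $n$ singular values above $\theta$. We scale the ν-method to the interval $[0,b^2]$ and treat these outlying singular values by a second polynomial factor. Such factorizations are familiar from the analysis of conjugate gradients [1].

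Let $J(\lambda)=p_n(\lambda/b^2)$ with $\nu=\mu+\frac12$. By (3.1),
$$|J(\sigma^2)|\le1,\qquad \sigma^{2\mu}|J(\sigma^2)|\le C\varepsilon T,\qquad \sigma^{2\mu+1}|J(\sigma^2)|\le C\varepsilon,\qquad 0\le\sigma\le b. \tag{6.1}$$
Let $\mathscr F$ be the compact convex set of polynomials $F$ of degree at most $n$ with $F(0)=1$ and $\|F\|_{[0,b^2]}\le1$. It contains
$$F^\circ(\lambda)=\prod_{\sigma_j>\theta}(1-\lambda/\sigma_j^2). \tag{6.2}$$
The method does not know $F^\circ$, but can find a substitute by minimizing the residual.

THEOREM 6.1. *There are $A_0$ and $C$, depending only on $\mu$, with the following property. If $n\ge2\mu$ and $5n\le k\le T/2$, then there is a deterministic method that uses $k$ products, has accuracy constant $A_0$, and has Lipschitz constant $T(T/k)^{Cn}$.*

*Proof.* Let $l$ be the largest odd integer not exceeding $k/(5n)$, so that $l\ge k/(15n)$. The formula
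$$\Psi(\sigma^2)=\Big(\frac{\sin(l\arcsin\sigma)}{l\sigma}\Big)^{5n}$$
defines a polynomial of degree $5n(l-1)/2$. It satisfies $\Psi(0)=1$ and $|\Psi(\sigma^2)|\le\min\{1,1/(l\sigma)\}^{5n}$ for $0\le\sigma\le1$.

For a polynomial $F$ of degree at most $n$, let $\|F\|_*$ be its $L^2$ norm for the arcsine probability measure on $[0,b^2]$. Expansion in Chebyshev polynomials gives
$$\|F\|_*\le\|F\|_{[0,b^2]}\le\sqrt{2n+1}\,\|F\|_*.$$
Put $B_gF=(J\Psi F)(KK^*)g$, and define
$$F_g=\operatorname*{argmin}_{F\in\mathscr F}\ \|B_gF\|^2+\varepsilon^2\|F\|_*^2,\qquad R(K,g)=R_pg,\quad p=J\Psi F_g. \tag{6.3}$$
The polynomials $J\Psi F$ have degree at most $k/2$. Both the minimizer and the output can therefore be computed from the first $k$ terms of the sequence $K^*g,\ KK^*g,\dots$.

*Accuracy.* For an admissible pair, (6.1) and (6.2) give $\|B_gF^\circ\|\le C\varepsilon$. Hence
$$\|B_gF_g\|\le C\varepsilon. \tag{6.4}$$
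By the second expression in (2.5), the singular values above $b$ contribute at most $C\varepsilon/b\le C\varepsilon T$ to the error. For singular values $\sigma\le b$, (6.1) and (2.6) give
$$\sigma^{2\mu}|p(\sigma^2)|\le C\varepsilon T,\qquad \frac{|1-p(\sigma^2)|}{\sigma}\le\frac{|1-(JF_g)(\sigma^2)|+|1-\Psi(\sigma^2)|}{\sigma}\le\frac{4n}b+k\le4T.$$
The first expression in (2.5) now proves (2.3).

*Stability.* For $0\le\sigma\le1$ we have
$$\max\{1,2\sigma/b\}\min\{1,1/(l\sigma)\}\le22\,T/k,\qquad (T\sigma)^{2\mu}\le n^{2\mu}\max\{1,2\sigma/b\}^{n}.$$
Put $M=\sqrt{2n+1}\,n^{2\mu}(22T/k)^{5n}$. By (2.7), every polynomial $\Delta$ of degree at most $n$ satisfies
$$\max\{1,(T\sigma)^{2\mu}\}\,|(J\Psi\Delta)(\sigma^2)|\le M\|\Delta\|_*,\qquad 0\le\sigma\le1. \tag{6.5}$$

Let $g,g'\in\mathscr G(K)$. Write $F=F_g$, $\Delta=F_{g'}-F_g$, and $H=B_{g'}-B_g$. By (6.5), $H$ has operator norm at most $M\|g-g'\|$ with respect to $\|\cdot\|_*$. Combining the variational inequalities for the two minimizers, we obtain
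$$\begin{aligned}
\|B_{g'}\Delta\|^2+\varepsilon^2\|\Delta\|_*^2&\le(B_gF,B_g\Delta)-(B_{g'}F,B_{g'}\Delta)\\
&=-(HF,B_{g'}\Delta)-(B_gF,H\Delta).
\end{aligned}$$
Using $\|F\|_*\le1$ and (6.4), we conclude that
$$\varepsilon\|\Delta\|_*\le CM\|g-g'\|. \tag{6.6}$$

Let $\tilde p=J\Psi F_{g'}$. We apply (2.6) on $[0,1]$, together with (6.5) and $\Delta(0)=0$. This gives
$$\|R_{\tilde p}\|\le kM,\qquad \|(R_{\tilde p}-R_p)g\|\le(T^{-2\mu}+k\varepsilon)M\|\Delta\|_*\le2\varepsilon TM\|\Delta\|_*.$$
By (6.6), $\|R_{\tilde p}g'-R_pg\|\le CTM^2\|g-g'\|$. Since $T/k\ge2$, the factor $CM^2$ is at most $(T/k)^{Cn}$ for a larger $C$. ∎

Fix $A$ at least as large as $A_0$ and as the accuracy constant of Theorem 3.2 for $\nu=\mu$. Let $L(k)$ be the infimum of the Lipschitz constants of deterministic methods that use $k$ products and have accuracy constant $A$. Theorems 3.2, 5.2, and 6.1 combine as follows.

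COROLLARY 6.2. *For all sufficiently small $\varepsilon$, no such method exists if $k<cn$, whereas*
$$\log\frac{L(k)}T\sim n\log\frac Tk\quad\text{for } 5n\le k\le cT,\qquad\qquad L(k)\sim T\quad\text{for } k\ge CT.$$
*The constants depend only on $\mu$ and $A$.*

We can also identify the classes for which the ν-method can be overtaken at a polynomial cost in stability.

COROLLARY 6.3. *There are deterministic methods with bounded accuracy constant, $k=o(T)$, and $L\le\varepsilon^{-O(1)}$ as $\varepsilon\to0$ if and only if $s_j^{1/j}\to0$.*

*Proof.* If such methods exist, then (5.4) gives $n=o(\log T)$. Conversely, if $n=o(\log T)$, then $k=\lceil T^{1-1/(2n)}\rceil$ is $o(T)$, and Theorem 6.1 gives $L\le T^{1+C/2}$ for small $\varepsilon$.

Finally, for $j\ge2$ we have $n=j$ precisely when $(j-1)/s_{j-1}<T\le j/s_j$. Hence $n=o(\log T)$ is equivalent to $j^{-1}\log(1/s_j)\to\infty$. ∎

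## 7. COMPARISON WITH RANDOMIZED METHODS AND CONJUGATE GRADIENTS

In Step 1 of Proposition 4.2, the operator was modified after the queries had been made. This argument is not available against a randomized method, and the lower bound is in fact false for such methods. The factor $F$ can be computed from a random vector instead of the data. The use of random vectors to detect dominant eigenvalues is well established, see [9, 15].

THEOREM 7.1. *Assume that $s_j\le C_1(i/j)^\beta s_i$ for all $j\ge i$ and some $C_1,\beta>0$. Let $n$ be sufficiently large, depending only on $\mu,C_1,\beta$. There is a method that uses one standard Gaussian vector $z\in\mathbb R^D$ and $20n$ products, and has the following property. For every $D\times D$ matrix $K\in\mathscr K$, with probability at least $1-2^{-n}$, the map from data to output is linear, has norm at most $CT$, and has error at most $CT^{-2\mu}$ for all admissible pairs. Here $C$ depends only on $\mu$.*

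*Proof.* Choose $F\in\mathscr F$ to minimize
$$\|(KK^*/\theta^2)^{7n}F(KK^*)z\|,$$
and return $R_pg$ with $p=JF$. The minimization takes $16n$ products, and the application of $R_p$ takes at most $4n$. The map $R_p$ is linear because $F$ does not depend on $g$.

Put $y_j=\sigma_j^2/\theta^2$, and let $z_j$ be the coordinates of $z$ in a basis of left singular vectors. Comparison with $F^\circ$ gives
$$\sum_jy_j^{14n}F(\sigma_j^2)^2z_j^2\le\sum_{\sigma_j\le\theta}y_j^{14n}z_j^2 .$$
For $28n\ge2/\beta$, the right-hand side has expectation at most
$$n+\sum_{j>n}(s_j/s_n)^{2/\beta}\le C_2n,\qquad C_2=1+C_1^{2/\beta}.$$
Except on an event of probability at most $(n+1)4^{-n}\le2^{-n}$, it is therefore at most $C_2n4^n$, and $|z_j|\ge4^{-n}$ for all $j<n$.

Assume that these bounds hold. If $\sigma_j>b$, then $j<n$ and $y_j>2$. By (2.7), $|J(\sigma_j^2)|\le(2y_j)^n\le y_j^{2n}$. Hence
$$|p(\sigma_j^2)|\le\sqrt{C_2n}\;8^ny_j^{-5n}\le\sqrt{C_2n}\;2^{-n}y_j^{-n}.$$
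For large $n$ this implies $|p(\sigma_j^2)|\le1$ and $\sigma_j^{2\mu}|p(\sigma_j^2)|\le T^{-2\mu}$. For $\sigma_j\le b$ we use (6.1) and (2.6). In both cases,
$$\sigma_j^{2\mu}|p(\sigma_j^2)|\le CT^{-2\mu},\qquad |1-p(\sigma_j^2)|\le CT\sigma_j .$$
The assertions follow from (2.5). ∎

The hypothesis holds for $s_j=j^{-\beta}$ and for $s_j=q^{j-1}$. In the latter case, a polynomial Lipschitz bound that is uniform in the matrix size requires a number of products of order $\varepsilon^{-1/(2\mu+1)}$ for deterministic methods. With randomization, $O(\log(1/\varepsilon))$ products suffice.

The operators in Section 4 were designed to defeat arbitrary methods. For conjugate gradients, the same effect already occurs for the test operator of [13, Sect. 6].

EXAMPLE 7.2. That operator is the Green's operator on $L^2(0,1)$ with eigenvalues $j^{-2}$ and eigenfunctions $v_j=\sqrt2\sin j\pi t$. Let $g$ be symmetric about $t=\frac12$, so that only odd $j$ occur in its expansion. Assume that infinitely many coefficients are nonzero, including the first.

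Let $r_l$ be the $l$th residual polynomial of conjugate gradients for the normal equation. It is an orthogonal polynomial for a measure with atoms at the points $(2i-1)^{-4}$. Its $i$th largest zero is therefore at most $(2i-1)^{-4}$, and its largest zero tends to $1$. For large $l$,
$$|r_l(2^{-4})|\ge\frac12\prod_{i=2}^l\big((i-\tfrac12)^4-1\big)\ge\frac12\,((l-1)!)^4 .$$
Replacing $g$ by $g+\delta v_2$ changes the moments that determine $r_l$ by $O(\delta^2)$. The derivative of the $l$th iterate in the direction $v_2$ is thus $4(1-r_l(2^{-4}))v_2$. Its norm is at least $2((l-1)!)^4-4$, compared with at most $2l$ for the ν-method.

We close with two remarks on the scope of Theorem 5.2.

First, the theorem remains true for methods that are only required to work when $s_j\le\sigma_j(K)\le s_{\lceil j/2\rceil}$. Indeed, such a method can be applied to $K\oplus\operatorname{diag}(s_j)$ with data $(g,0)$, for any $K\in\mathscr K$. For polynomial decay, it therefore does not help to know every singular value up to the factor $2^\beta$. Exact knowledge does help, since one can then use the linear method with residual polynomial $JF^\circ$.

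Second, the theorem concerns worst-case Lipschitz constants, that is, difference quotients and derivatives of the reconstruction. It does not assert instability at typical data. Nor does it prevent a fast method from being uniformly close to a stable one, as happens when the Tikhonov equation is solved accurately by conjugate gradients. It shows that such an approximation cannot inherit the Lipschitz bound.
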